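# A Short Proof that General Intruder Constraints Are NP-Complete, with and without a Set Constructor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avanesov, Chevalier, Rusinowitch and Turuani proved that satisfiability of Dolev-Yao intruder constraints is NP-complete when neither monotonicity nor variable origination is assumed. Their model has pairing, symmetric encryption with arbitrary keys, asymmetric encryption and signature with atomic keys, and an associative, commutative and idempotent (ACI) symbol. We give a short, self-contained proof of this theorem. We use a variant of their transformation of models and observe that its range is so restricted that it bounds the model and the intruder's derivations at the same time. No analysis of minimal derivations is needed, and no separate argument for the size of the model. Polynomial-time ground derivability and the theorem without the ACI symbol follow.

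## 1. Introduction

The search for an attack on a bounded number of protocol sessions leads to constraints $E \rhd t$, each asking that an instance of the term $t$ be derivable from the corresponding instance of the set $E$ [6]. With one intruder the resulting systems are *well-formed*: the sets $E$ increase, and each variable occurs first in a right-hand side. With several intruders who cannot communicate these properties may fail, and one has to solve *general* systems.

Avanesov, Chevalier, Rusinowitch and Turuani [1] showed that satisfiability of general systems is NP-complete for the Dolev-Yao rules extended with an ACI set constructor (DY+ACI). The difficult part is membership in NP. It requires both a small model and an efficient way to check that model. We obtain the two from one construction.

### 1.1. Contributions of the paper

We attach to a system $\mathcal S$ a set $T$ of terms, consisting of its subterms and the private keys needed to open its asymmetric ciphertexts. We prove that a satisfiable system containing an atom has a model in which the values of the terms of $T$ are closed under subterms and suffice to carry out all the required derivations (Theorem 1). The proof consists of a three-case recursive definition, three short lemmas and one closure argument.

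From this we deduce the results of [1] on DY+ACI: the linear bound on models (Corollary 1), NP-completeness (Theorem 2), and polynomial-time ground derivability (Corollary 2). The case without the set constructor is Theorem 3. The only outside result used is the NP-completeness of graph 3-colourability [3].

### 1.2. Related works

Rusinowitch and Turuani [8] placed the single-intruder problem in NP by bounding the size of a minimal attack. Mazaré [4] decided general systems with atomic keys. The only proof known to us for composed keys and ACI is that of [1], and our comparisons refer to its arXiv version. It has three stages:

- An algorithm for ground derivability is proved correct by analysing a shortest derivation (§3.2 there).
- A transformation $\pi(H(\cdot))$ is shown to preserve models, and to produce a "conservative" model if distinct variables have distinct values (§3.3).
- Conservative models are bounded by induction along an order on the variables. The distinctness assumption is then removed by identifying variables (§3.4).

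The idea of replacing a superfluous constructor by the set constructor is due to [1], and our map $h$ is a variant of $\pi(H(\cdot))$. Lemma 2 and the preservation of derivability have counterparts there, and Section 5 uses their translation of sets into pairs.

Our criterion for keeping a constructor is slightly stricter than theirs. It is the notion of *typed* term used by Ramanujam, Sundararajan and Suresh [7] for a single intruder with XOR. Those authors send untyped terms to a constant, and rely on normal proofs and on the order of a protocol run. Confining derivations to a small set of terms is known as *locality* [5]. The subterms of a system are also enlarged for this purpose in [2], under monotonicity and origination.

What we add is the use of the range of $h$ (Lemma 3). It gives the size bound directly, so conservative models, the order on variables and the identification of variables all disappear. It also makes the image of an *arbitrary* derivation local, which removes the first stage. In [1], [2] and [7], locality is established by a separate argument on derivations.

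## 2. Motivating example

Consider the system
$$\{a,\ \mathrm{enc}(b,k)\} \rhd x, \qquad \{x,\ k\} \rhd \mathrm{pair}(a,b).$$
A first intruder produces a message $x$, which later reaches a second intruder who holds the key $k$. One solution is
$$x \mapsto \mathrm{pair}\big(a,\ \mathrm{enc}(\mathrm{enc}(b,k),a)\big).$$
This value cannot be replaced by an atom, or by any ground subterm of the system, because it has to carry both $a$ and $\mathrm{enc}(b,k)$.

Its two outer constructors, however, match nothing in the system. Erasing them and keeping their arguments leaves the set $\cdot(a,\mathrm{enc}(b,k))$, which is again a solution. The same erasure can be applied to the two derivations. The steps that build or open the erased layers become operations on sets. The only cryptographic steps left are opening $\mathrm{enc}(b,k)$ and building $\mathrm{pair}(a,b)$, and both concern subterms of the system. The next section shows that this happens in general.

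## 3. Satisfiability of general DY+ACI constraint systems

After the definitions, we start from an arbitrary model and proceed in three steps.

1. We define an erasing map $h$ and show that it commutes with the evaluation of the terms of the system.
2. We show that every image under $h$ is assembled from the new values of those terms.
3. We conclude that $h$ turns every derivation into one that uses only those values.

### 3.1. Formal introduction to the problem

The setting is that of [1].

**Definition 3.1.** *Keys* $k$ and *terms* $t$ are given by
$$
\begin{aligned}
k &::= \text{atom} \mid \text{variable},\\
t &::= k \mid \mathrm{priv}(k) \mid \mathrm{pair}(t,t) \mid \mathrm{enc}(t,t) \mid \mathrm{aenc}(t,k) \mid \mathrm{sig}(t,\mathrm{priv}(k)) \mid \cdot(t,\dots,t),
\end{aligned}
$$
where $\cdot$ takes one or more arguments. We call $\mathrm{pair},\mathrm{enc},\mathrm{aenc},\mathrm{sig}$ the *binary symbols*, and regard atoms as symbols with no arguments.

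The symbol $\cdot$ is associative, commutative and idempotent. The *normal form* of a term is computed bottom-up by flattening nested occurrences of $\cdot$, deleting repeated arguments of $\cdot$, sorting the remaining ones in a fixed order, and replacing $\cdot(u)$ by $u$.

**Definition 3.2.** A *message* is a term in normal form without variables. The set $\mathrm{elems}(m)$ of *elements* of a message $m$ is the set of its arguments if its root is $\cdot$, and is $\{m\}$ otherwise. The *join* $u_1\sqcup\dots\sqcup u_n$ of $n\ge1$ messages is the normal form of $\cdot(u_1,\dots,u_n)$.

A message is the join of its elements, so it is determined by them. Moreover,
$$\mathrm{elems}(u_1\sqcup\dots\sqcup u_n)=\mathrm{elems}(u_1)\cup\dots\cup\mathrm{elems}(u_n). \tag{1}$$

**Definition 3.3.** The *rules* of DY+ACI are the instances of the following schemes in which all premises and the conclusion are messages.

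| Composition | Decomposition |
|---|---|
| $u,v\to\mathrm{pair}(u,v)$ | $\mathrm{pair}(u,v)\to u$ and $\mathrm{pair}(u,v)\to v$ |
| $u,v\to\mathrm{enc}(u,v)$ | $\mathrm{enc}(u,v),\,v\to u$ |
| $u,v\to\mathrm{aenc}(u,v)$ | $\mathrm{aenc}(u,v),\,\mathrm{priv}(v)\to u$ |
| $u,v\to\mathrm{sig}(u,v)$ | none |
| $u_1,\dots,u_n\to u_1\sqcup\dots\sqcup u_n$ | $\cdot(u_1,\dots,u_n)\to u_i$ |

For a set $F$ of messages, $\mathrm{Der}(F)$ is the least set that contains $F$ and is closed under the rules.

The first four rows are the *binary rules*. Each builds or opens a message $f(u,v)$, called its *principal message*. In the fourth row the grammar forces $v$ to be a private key. The last row contains the *set rules*. By (1), a set $K$ of messages is closed under the set rules whenever
$$m\in K\iff \mathrm{elems}(m)\subseteq K\qquad\text{for every message } m. \tag{2}$$

**Definition 3.4.** A *constraint system* $\mathcal S$ is a finite set of constraints $E\rhd t$, where $E$ is a finite set of terms and $t$ is a term. We write $\mathrm{Sub}(\mathcal S)$ for the set of all subterms of its terms.

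A *substitution* $\sigma$ maps the variables of $\mathcal S$ to messages. It must respect the grammar, so variables that occur in a position reserved for keys $k$ are mapped to atoms. The *value* $t^\sigma$ is the normal form of $t\sigma$, and $E^\sigma=\{s^\sigma:s\in E\}$. We call $\sigma$ a *model* if $t^\sigma\in\mathrm{Der}(E^\sigma)$ for every $E\rhd t$ in $\mathcal S$. A system is *satisfiable* if it has a model.

Allowing variables to take ground values that are not in normal form would change nothing, since normalizing these values does not affect $t^\sigma$. Values obey the equations
$$f(t_1,\dots,t_n)^\sigma=f(t_1^\sigma,\dots,t_n^\sigma)\quad(f\neq\cdot),\qquad \cdot(t_1,\dots,t_n)^\sigma=t_1^\sigma\sqcup\dots\sqcup t_n^\sigma .$$

**Definition 3.5.** Let $U$ be a finite set of messages closed under subterms. The rules *local to $U$* are:

- the binary rules whose premises and conclusion lie in $U$;
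- for each $m\in U$ with root $\cdot$, the set rules $\mathrm{elems}(m)\to m$ and $m\to b$ for $b\in\mathrm{elems}(m)$.

For $F\subseteq U$, we write $\mathrm{Der}_U(F)$ for the closure of $F$ under these rules. Clearly $\mathrm{Der}_U(F)\subseteq\mathrm{Der}(F)$.

### 3.2. Existence of local models

Let $\mathcal S$ be a system in which some atom $\alpha$ occurs. This can always be arranged by adding the constraint $\{\alpha\}\rhd\alpha$, which does not change the models. Put
$$T=\mathrm{Sub}(\mathcal S)\ \cup\ \{\mathrm{priv}(k) : \mathrm{aenc}(s,k)\in\mathrm{Sub}(\mathcal S)\}.$$
This set is closed under subterms, and $|T|\le 2\,|\mathrm{Sub}(\mathcal S)|$.

Fix a model $\sigma$ of $\mathcal S$.

**Definition 3.6.** A *pattern* is a term of $T$ that is not a variable and whose root is not $\cdot$. A message is *typed* if it equals $s^\sigma$ for some pattern $s$. For a message $m=f(m_1,\dots,m_n)$, where $f$ is any symbol, define
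$$
h(m)=\begin{cases}
f(h(m_1),\dots,h(m_n)) & \text{if $m$ is typed,}\\
h(m_1)\sqcup\dots\sqcup h(m_n) & \text{if $m$ is not typed and } n\ge 1,\\
\alpha & \text{if $m$ is not typed and } n=0.
\end{cases}
$$

By induction, $h(m)$ is a message. Only the restricted positions of the grammar need checking, and only in the first case. Atoms are mapped to atoms. The second argument $\mathrm{priv}(a)$ of a typed signature is itself typed, so it is mapped to $\mathrm{priv}(h(a))$.

Since atoms are mapped to atoms, $x\mapsto h(x^\sigma)$ is a substitution. We call it $\tau$ and put $U=T^\tau$.

**Lemma 1.** *For all messages $u_1,\dots,u_n$, we have $h(u_1\sqcup\dots\sqcup u_n)=h(u_1)\sqcup\dots\sqcup h(u_n)$.*

*Proof.* For every message $m$, the image $h(m)$ is the join of the $h(b)$ with $b\in\mathrm{elems}(m)$. This is trivial if the root of $m$ is not $\cdot$. Otherwise $m$ is not typed, and it is the definition of $h$. By (1), both sides of the claimed equality are therefore the join of the $h(b)$ with $b\in\bigcup_i\mathrm{elems}(u_i)$. ∎

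**Lemma 2.** *For every $s\in T$, we have $h(s^\sigma)=s^\tau$.*

*Proof.* We use induction on $s$. For a variable this is the definition of $\tau$. If $s$ has root $\cdot$, apply Lemma 1 and the induction hypothesis. Otherwise $s=f(s_1,\dots,s_n)$ is a pattern, with $n\geq 0$. Then $s^\sigma$ is typed, and
$$h(s^\sigma)=f(h(s_1^\sigma),\dots,h(s_n^\sigma))=f(s_1^\tau,\dots,s_n^\tau)=s^\tau. \qquad ∎$$

The next lemma applies to all messages, including those that occur only in the middle of a derivation.

**Lemma 3.** *For every message $m$, each element of $h(m)$ equals $s^\tau$ for some pattern $s$. Consequently $U$ is closed under subterms, and its atoms occur in $\mathcal S$.*

*Proof.* We use induction on $m$, following the three cases of Definition 3.6.

- If $m=s^\sigma$ for a pattern $s$, then $h(m)=s^\tau$ by Lemma 2. Its root is not $\cdot$, so it is its own only element.
- In the second case, each element of $h(m)$ is an element of some $h(m_i)$ by (1), and the induction hypothesis applies.
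- In the third case, $h(m)=\alpha=\alpha^\tau$ and $\alpha$ is a pattern.

Now let $w\in U$. By Lemma 2 it is an image under $h$, so the first assertion applies to its elements. If the root of $w$ is $\cdot$, its arguments are its elements, and they lie in $U$. Otherwise $w$ is its own element, so $w=f(s_1,\dots,s_n)^\tau$ for a pattern $f(s_1,\dots,s_n)$. Its arguments $s_i^\tau$ then lie in $U$, and if $n=0$ it is an atom of $\mathcal S$. ∎

**Theorem 1.** *Let $\mathcal S$ be a satisfiable constraint system in which an atom occurs. Then there is a substitution $\tau$ such that $U=T^\tau$ is closed under subterms, contains only atoms of $\mathcal S$, and satisfies*
$$t^\tau\in\mathrm{Der}_U(E^\tau)\qquad\text{for every } E\rhd t \text{ in } \mathcal S.$$
*In particular, $\tau$ is a model of $\mathcal S$.*

*Proof.* Take $\sigma$, $h$ and $\tau$ as above. Lemma 3 gives the first two properties of $U$. Fix a constraint $E\rhd t$ and put
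$$D=\mathrm{Der}_U(E^\tau),\qquad K=\{m : \mathrm{elems}(h(m))\subseteq D\}.$$
By the local set rules, a member of $U$ lies in $D$ exactly when all its elements do. Lemma 2 gives $h(T^\sigma)=U$, so
$$m\in K\iff h(m)\in D\qquad\text{for every } m\in T^\sigma. \tag{3}$$
In particular $E^\sigma\subseteq K$, because $h(E^\sigma)=E^\tau\subseteq D$. We show that $K$ is closed under every rule.

*Set rules.* By Lemma 1 and (1), $\mathrm{elems}(h(m))$ is the union of the sets $\mathrm{elems}(h(b))$ for $b\in\mathrm{elems}(m)$. Hence $K$ satisfies (2).

*Binary rules whose principal message $f(u,v)$ is not typed.* Here $h(f(u,v))=h(u)\sqcup h(v)$. By (1), $f(u,v)\in K$ if and only if $u\in K$ and $v\in K$. This covers both composition and decomposition.

*Binary rules whose principal message $f(u,v)$ is typed.* There is a pattern $f(s_1,s_2)$ with $u=s_1^\sigma$ and $v=s_2^\sigma$. Thus $u$, $v$ and $f(u,v)$ lie in $T^\sigma$, and
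$$h(f(u,v))=f(h(u),h(v)).$$
The only other message that can occur in the rule is $\mathrm{priv}(v)$, when $f=\mathrm{aenc}$. In that case $\mathrm{priv}(s_2)$ is a pattern by the definition of $T$. So $\mathrm{priv}(v)\in T^\sigma$ and $h(\mathrm{priv}(v))=\mathrm{priv}(h(v))$.

Applying $h$ to the premises and the conclusion therefore gives an instance of the same scheme, and this instance is local to $U$. If the premises lie in $K$, their images lie in $D$ by (3). Then the image of the conclusion lies in $D$, and the conclusion lies in $K$ by (3).

It follows that $\mathrm{Der}(E^\sigma)\subseteq K$. Since $\sigma$ is a model, $t^\sigma\in K$. By Lemma 2 and (3), $t^\tau=h(t^\sigma)\in D$. ∎

**Corollary 1.** *A satisfiable system $\mathcal S$ in which an atom occurs has a model in which the values of all variables together have at most $2\,|\mathrm{Sub}(\mathcal S)|$ distinct subterms.*

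*Proof.* For the model $\tau$ all these subterms lie in $U$, and $|U|\le|T|$. ∎

## 4. Complexity analysis

A system is given by the directed acyclic graph (DAG) of its subterms, together with the nodes that make up each constraint. Its terms need not be in normal form. The results also hold when terms are written out as trees.

We store a subterm-closed set $V$ of messages as a DAG with one node per message, treating the children of a $\cdot$-node as an unordered set. A labelled DAG is of this kind exactly when:

- it respects the grammar and has no variables;
- each $\cdot$-node has at least two children, none labelled $\cdot$;
- no two nodes have the same label and the same children.

These conditions can be tested in polynomial time. Two further operations take polynomial time.

*Evaluation.* Given a node for each variable, the values of all terms of $T$ are computed bottom-up. For each term we determine the label and children of its value, using (1) for a join, and create that node if it is absent. At most $|T|$ nodes are added.

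*Local closure.* A node with $n$ children is built or opened by at most $n+1$ rules local to $V$, so these rules can be listed. Applying them for at most $|V|$ rounds computes $\mathrm{Der}_V(F)$.

### 4.1. Satisfiability in DY+ACI is NP-complete

**Proposition 1.** *Satisfiability of general DY+ACI constraint systems is in NP.*

*Proof.* We may assume that an atom occurs in $\mathcal S$. Guess a DAG of at most $|T|$ messages over the atoms of $\mathcal S$, and a node for each variable. Check that this defines a substitution $\tau$. Evaluate $T$, and let $V$ be the resulting set of nodes. Accept if $t^\tau\in\mathrm{Der}_V(E^\tau)$ for every constraint $E\rhd t$.

The procedure takes polynomial time. If it accepts, then $\tau$ is a model. If $\mathcal S$ is satisfiable, guessing the set $U$ and the substitution $\tau$ of Theorem 1 gives $V=U$, and the procedure accepts. ∎

For the lower bound, [1] refers to the encoding of 3-SAT in [8]. We give a direct reduction.

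**Proposition 2.** *Satisfiability of general DY+ACI constraint systems is NP-hard, even for systems in which $\cdot$ does not occur.*

*Proof.* It is NP-complete to decide whether the vertices of a graph can be coloured with three colours so that adjacent vertices get different colours [3]. Take three atoms as colours, and let
$$E_0=\{\mathrm{sig}(c,\mathrm{priv}(d)) : c,d \text{ distinct colours}\}.$$
Given a graph, use a variable $x_p$ for each vertex $p$. For each edge $pq$ write the constraint
$$E_0\rhd\mathrm{sig}(x_p,\mathrm{priv}(x_q)).$$
It suffices to show that every signature in $\mathrm{Der}(E_0)$ belongs to $E_0$. The models are then exactly the proper colourings of the non-isolated vertices.

Let $K$ be the closure of $E_0$ under the binary composition rules and the rules $\mathrm{elems}(m)\to m$ for $m$ with root $\cdot$. By construction $K$ satisfies (2). A member of $K$ whose root is not $\cdot$ either lies in $E_0$ or has the form $f(u,v)$ with $f$ binary and $u,v\in K$. No rule opens a signature, so $K$ is also closed under binary decompositions. Hence $\mathrm{Der}(E_0)\subseteq K$.

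No member of $K$ has root $\mathrm{priv}$. So no signature can be composed from members of $K$, and every signature in $K$ lies in $E_0$. ∎

Propositions 1 and 2 give the main theorem of [1].

**Theorem 2.** *Satisfiability of general DY+ACI constraint systems is NP-complete.*

### 4.2. Ground derivability in DY+ACI is in P

**Corollary 2.** *Whether a constraint $E\rhd t$ without variables holds can be decided in polynomial time.*

*Proof.* The system $\{E\rhd t\}$ contains an atom, and its only substitution is the empty one. Evaluate $T$, starting from the empty DAG, and let $V$ be the resulting set of nodes. This is the set of normal forms of the terms of $T$. If the constraint holds, then $V$ is the set $U$ of Theorem 1, so the normal form of $t$ lies in the local closure of the normal forms of $E$. The converse holds because local rules are rules. ∎

## 5. Satisfiability of general DY constraint systems

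In the classical Dolev-Yao system (DY), the symbol $\cdot$ occurs neither in constraints nor in messages, and only the binary rules are available. As in [1, §5], we reduce to the previous case by writing sets as nested pairs.

**Proposition 3.** *A system in which $\cdot$ does not occur is satisfiable in DY if and only if it is satisfiable in DY+ACI.*

*Proof.* A DY model is a DY+ACI model. Conversely, let $\sigma$ be a DY+ACI model. Define a map $\delta$ on messages that commutes with every symbol other than $\cdot$ and satisfies
$$\delta(\cdot(b_1,\dots,b_n))=\mathrm{pair}\big(\delta(b_1),\dots\mathrm{pair}(\delta(b_{n-1}),\delta(b_n))\dots\big).$$
Let $\theta$ be the substitution $x\mapsto\delta(x^\sigma)$. The terms $s$ of the system do not contain $\cdot$, so $\delta(s^\sigma)=s^\theta$.

Fix a constraint $E\rhd t$. Let $D$ be the DY closure of $E^\theta$, and let $K=\delta^{-1}(D)$. Then $E^\sigma\subseteq K$. A pair lies in $D$ exactly when both its components do, so $K$ satisfies (2). The map $\delta$ sends each binary rule to a DY rule, so $K$ is closed under the binary rules as well. Hence $t^\sigma\in K$, that is, $t^\theta\in D$. ∎

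**Theorem 3.** *Satisfiability of general DY constraint systems is NP-complete.*

*Proof.* Combine Propositions 1, 2 and 3. ∎

## 6. Conclusions

Erasing the constructors that match no pattern sends a model and its derivations into one set of at most $2\,|\mathrm{Sub}(\mathcal S)|$ messages. This fact supplies both the NP certificate and the correctness of its verification.

We kept the restriction of [1] to atomic asymmetric keys, but the proofs use it only in checking that $h$ and $\delta$ respect the grammar. They apply unchanged if keys $k$ range over all terms and substitutions are unrestricted. Theorems 1–3 therefore also hold with composed asymmetric keys.
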